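\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mcs}{\mathcal S}
\newcommand{\mce}{\mathcal E}
\newcommand{\ret}{\mathsf{ret}}
\newcommand{\nrm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Gradient Correction in Off-Policy TD Learning:\\ A Sharp Accuracy Threshold over Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal difference learning with gradient correction (TDC) converges off-policy whenever the TD matrix is non-singular. Its convergence guarantees take the conditioning of this matrix as given, and they measure the distance to the TD fixed point rather than to the value function. We determine when TDC is accurate for finite Markov decision processes with $d$ Gaussian features, where $d$ is comparable to the number of states. The answer depends on one explicit number $\Lambda$. If $\Lambda<1$, the TD fixed point is within a constant factor of the best approximation. In that case, if the target chain has few short cycles, fitted value iteration converges too and no correction is needed. If $\Lambda>1$, making the objective of TDC small forces the value error to be large. Along the limiting dynamics the objective decays as $t^{-1/2}$ while the squared value error grows as $t^{1/2}$, and the limit multiplies the squared misspecification $\varepsilon$ by at least order $d/\log d$. Regularization and early stopping cannot repair this: the best error obtainable from the same moments has order $\sqrt\varepsilon$. Finally, we show that the transition disappears when the fast time-scale is given an arbitrarily small fraction of extra features.
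\end{abstract}

\section{Introduction}\label{sec:intro}

Off-policy evaluation estimates the value function of a \emph{target} policy from a trajectory of a \emph{behavior} policy. With linear function approximation, temporal difference (TD) learning can diverge \cite{baird}. So can fitted value iteration (FVI), the idealized form of TD with a target network. Gradient TD methods were designed to remove this defect. TD with gradient correction (TDC) \cite{sutton} minimizes the mean squared projected Bellman error (MSPBE) on a slow time-scale, while an auxiliary vector solves a regression problem on a fast time-scale. It converges to the TD fixed point $\theta^*$ as soon as two matrices, $A$ and $C$, are non-singular.

Xu, Zou and Liang \cite{xu} gave the first non-asymptotic rates for TDC on a Markovian trajectory, and tested them on problems with random features. Later work obtained the optimal dependence on the number of samples \cite{kaledin,li}. These bounds control $\theta_t-\theta^*$, and they deteriorate as $\lambda=\lambda_{\min}(A^\top C^{-1}A)$ decreases. The same quantity governs how far $\theta^*$ can be from the true value function. Known examples make this distance arbitrarily large \cite{kolter}, but they do so by tuning the problem to lie near the null set on which $A$ is singular. One may therefore hope that non-singularity is a harmless assumption.
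\begin{itemize}
\item \emph{For which problems is $\lambda$ bounded away from zero, and when does a small MSPBE indicate an accurate value function?}
\end{itemize}

A second issue is the purpose of the fast time-scale. There are problems on which FVI diverges although $A$ is well conditioned \cite{perdomo}. On those problems gradient correction achieves something that a target network does not.
\begin{itemize}
\item \emph{Are such problems typical or exceptional?}
\item \emph{If they are exceptional, can the fast time-scale be used to obtain a guarantee that target networks lack?}
\end{itemize}
We answer these questions for Gaussian features and a general class of finite Markov decision processes (MDPs).

\subsection{Our Contribution}

We attach to the MDP, the two policies and the number $d$ of features a deterministic index $\Lambda$, defined in \eqref{eq:index}. The behavior of TDC changes sharply at $\Lambda=1$.

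Above the threshold, $A$ is almost surely non-singular, but $\lambda$ is at most of order $(\log d/d)^2$. The MSPBE and the value error obey an inverse law that holds for all parameter vectors at once, and hence along every sample path of every algorithm. The limiting dynamics of TDC attain this law. We also find the order of the smallest error of any method that uses the rewards through the same $d$ moments as TDC. It is the geometric mean of the signal and the misspecification.

Below the threshold, $\lambda$ is bounded below, and we obtain an asymptotically exact formula for the parameter error, proportional to $1/(1-\Lambda)$. If the target chain rarely returns to its starting state, FVI converges geometrically throughout this phase. In this model, then, gradient correction gives a well-behaved fixed point only where a target network already finds it.

We then show that the two time-scale architecture does have an advantage. If the auxiliary vector has $(1+\delta)d$ entries instead of $d$, for any fixed small $\delta>0$, the problem is well conditioned and its solution is accurate for every value of $\Lambda$.

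The main technical step computes a regularized determinant of $A$ up to a factor polynomial in $d$. It combines a first moment bound with a planting argument, and it resolves the singular values of $A$ down to the scale $\log d/d$.

\subsection{Related Work}

\textbf{Finite-time analysis of TDC.} Rates under Markovian sampling appear in \cite{xu,kaledin,kwon}, and high-probability bounds under independent sampling in \cite{li}. All of them treat $\lambda$, or a similar stability constant, as a parameter of the problem.

\textbf{Quality of the TD fixed point.} The error of $\theta^*$ is the error of an oblique projection \cite{scherrer}. It can be unbounded off-policy \cite{kolter}, and its dependence on the smallest singular value of the whitened TD matrix is unavoidable in the worst case \cite{amortila}. Regularization can produce poor solutions as well \cite{manek}. Perdomo et al.\ \cite{perdomo} characterize the success of FVI and of least-squares TD by a stability and an invertibility condition, and show that the second is strictly weaker; see also \cite{wu}. Patterson et al.\ \cite{patterson} proposed giving the auxiliary variable a richer function class. The algorithm of Section~\ref{sec:wide} is an instance of their proposal, and our contribution is its guarantee.

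\textbf{TD with random features.} Thomas \cite{thomas} studied the proportional regime for a transition matrix of rank one. Brellmann et al.\ \cite{brellmann} computed the limiting error of regularized least-squares TD, assuming that the underlying tabular TD matrix has a positive definite symmetric part. In our model that assumption forces $\Lambda<1$. For discount zero, $\Lambda$ is a ratio of degrees of freedom familiar from regression with random projections \cite{bach}, and it never exceeds one.

\textbf{Random matrices.} Conditions on the Frobenius norm of a resolvent describe the spectrum of deformed i.i.d.\ matrices \cite{khoruzhenko,bordenave}. A critical point at which the spectrum reaches the origin occurs for non-Hermitian Wishart matrices \cite{akemann}. Shah \cite{shah} proved inverse polynomial lower bounds for the singular values of complex random compressions. We borrow Gaussian integral representations of inverse determinants (see, e.g., \cite{fyodorov}), planting \cite{achlioptas}, the intrinsic freeness theorem of \cite{bbvh}, and a Fock space factorization in the manner of \cite{lehner}.

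\section{Problem Formulation}

\subsection{Off-policy Value Function Evaluation}

Consider an MDP with a state space $\mcs$ of size $n$, finitely many actions and discount $\gamma\in(0,1)$. The behavior policy $\pi_b$ induces an irreducible chain with stationary distribution $\mu$. The target policy $\pi$ has transition matrix $P$, expected reward $r^\pi$ and value function $v^\pi=(I-\gamma P)^{-1}r^\pi$. The importance ratio $\rho=\pi/\pi_b$ is finite. Put
\[
D=\diag(n\mu(s)),\qquad M=D(I-\gamma P),\qquad \nrm{v}_D^2=v^\top Dv .
\]
Norms without a subscript are Euclidean or spectral norms.

The features $\phi(s)\in\mR^d$ are the rows of $\Phi\in\mR^{n\times d}$. The value error of a parameter $\theta$ is
\[
\mce(\theta)=\nrm{\Phi\theta-v^\pi}_D^2 .
\]
To cover value functions that the features approximate well, we write
\begin{equation}\label{eq:model}
v^\pi=\Phi\theta^\circ+\Delta,\qquad \varepsilon=\nrm{\Delta}_D^2 ,
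\end{equation}
where $\theta^\circ\in\mR^d$ and $\Delta\in\mR^n\setminus\{0\}$ are arbitrary fixed vectors. We call $\varepsilon$ the misspecification. A reward chosen independently of the features is the case $\theta^\circ=0$.

\subsection{Two Time-Scale TDC}

Let $\delta_t=r_t+\gamma\phi_{t+1}^\top\theta_t-\phi_t^\top\theta_t$, where $\phi_t=\phi(s_t)$. TDC updates
\begin{equation}\label{eq:tdc}
\theta_{t+1}=\theta_t+\alpha_t\rho_t(\delta_t\phi_t-\gamma\phi_{t+1}\phi_t^\top w_t),\qquad
w_{t+1}=w_t+\beta_t(\rho_t\delta_t-\phi_t^\top w_t)\phi_t .
\end{equation}
Define $A=\Phi^\top M\Phi$, $C=\Phi^\top D\Phi$ and $b=\Phi^\top Dr^\pi=\Phi^\top Mv^\pi$. Up to signs and the factor $n$, these are the quantities of \cite{xu}. The MSPBE and the TD fixed point are
\[
J(\theta)=(A\theta-b)^\top C^{-1}(A\theta-b),\qquad \theta^*=A^{-1}b .
\]
When $\alpha_t/\beta_t\to0$, the limiting dynamics of the slow variable are \cite{sutton}
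\begin{equation}\label{eq:ode}
\dot\theta(t)=-A^\top C^{-1}(A\theta(t)-b).
\end{equation}
FVI is the iteration $\theta_{j+1}=\Gamma\theta_j+C^{-1}b$ with $\Gamma=I-C^{-1}A$. It has the same fixed point.

Our assumptions involve a single parameter $K\geq2$.

\begin{assumption}[Random features]\label{ass1}
The entries of $\Phi$ are independent $\mathcal N(0,1/d)$ variables, and $1/K\leq d/n\leq1-1/K$.
\end{assumption}
\begin{assumption}[Coverage]\label{ass2}
$1/K\leq n\mu(s)\leq K$ for all $s\in\mcs$.
\end{assumption}
\begin{assumption}[No hubs]\label{ass3}
$\nrm{(I-\gamma P)^{-1}}\leq K$.
\end{assumption}

Assumption~\ref{ass3} holds if $1/(1-\gamma)\le K$ and the columns of $(I-\gamma P)^{-1}$ sum to at most $K$. It excludes a state into which a large part of the state space drains. Both $A$ and $C$ are almost surely non-singular. Indeed, their determinants are polynomials in $\Phi$, and by diagonal dominance they do not vanish when the columns of $\Phi$ are distinct coordinate vectors.

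We write $x\lesssim y$, or $x=O(y)$, if $|x|$ is at most $y$ times a universal power of $K$. We write $x\asymp y$ if $x\lesssim y\lesssim x$, and use the same notation for positive semidefinite matrices. The letter $a$ denotes a sufficiently large universal constant, and \emph{we assume throughout that $d\geq K^a$}. Thus $K$ may grow as a small power of $d$.

There is a unique $\omega>0$ with $\tr[M(\omega+M)^{-1}]=d$ (Lemma~\ref{lem:var}). The index of the problem is
\begin{equation}\label{eq:index}
\Lambda=\frac1d\nrm{N}_F^2,\qquad\text{where}\quad N=M(\omega+M)^{-1}.
\end{equation}
It does not depend on $\Phi$ or on the reward. Since $N=\omega^{-1}M(I-N)$,
\begin{equation}\label{eq:ward}
d(1-\Lambda)=\tr[(I-N)^\top N]=\omega^{-1}\tr[(I-N)^\top M(I-N)].
\end{equation}
On-policy, $M+M^\top$ is positive definite, so $\Lambda<1$. The phase $\Lambda>1$ is therefore an off-policy phenomenon. Section~\ref{sec:example} shows that it occurs with moderate importance ratios.

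\section{Main Theorems}

\subsection{TDC above the Threshold}

\begin{theorem}\label{thm1}
Suppose Assumptions \ref{ass1}--\ref{ass3} hold and $\Lambda\geq1+1/K$. With probability at least $1-d^{-10}$, the following statements hold.
\begin{enumerate}
\item[(a)] For every $\theta\in\mR^d$,
\begin{equation}\label{eq:tradeoff}
\Big(J(\theta)+\varepsilon\,\frac{\log d}{d}\Big)\big(\mce(\theta)+\varepsilon\big)\gtrsim\varepsilon^2 .
\end{equation}
In particular, $\mce(\theta^*)\gtrsim\varepsilon d/\log d$.
\item[(b)] $\lambda_{\min}(A^\top C^{-1}A)\lesssim(\log d/d)^2$, while $C\asymp I$.
\item[(c)] The solution of \eqref{eq:ode} with $\theta(0)=\theta^\circ$ satisfies
\[
J(\theta(t))\asymp\varepsilon\,t^{-1/2},\qquad \mce(\theta(t))+\varepsilon\asymp\varepsilon\,t^{1/2}\qquad\text{for }1\leq t\leq K^{-a}(d/\log d)^2 .
\]
\end{enumerate}
\end{theorem}

Inequality \eqref{eq:tradeoff} holds for all $\theta$ on one event. It therefore applies to the random iterates of \eqref{eq:tdc} under any stepsizes, projections and sampling scheme. Once the MSPBE is below a small multiple of $\varepsilon$, further progress on the objective forces the value error up. Part (c) shows that \eqref{eq:tradeoff} is tight over the stated range. It also shows that TDC moves away from a good solution when started at one.

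The phase occurs even though every state is well covered and $C$ is well conditioned. It also needs no tuning, since $\Lambda>1$ is an open condition.

One may try to avoid the bad fixed point by regularizing or by stopping early. The next theorem determines how much this can achieve.

\begin{theorem}\label{thm2}
Suppose Assumptions \ref{ass1}--\ref{ass3} hold and $\Lambda\geq1+1/K$. In \eqref{eq:model}, let $\theta^\circ\sim\mathcal N(0,\frac SdI)$ and $\Delta\sim\mathcal N(0,\frac\varepsilon nI)$ be independent of each other and of $\Phi$, so that $\mE\nrm\Delta_D^2=\varepsilon$. Let $(\log d/d)^2\leq\varepsilon/S\leq K^{-a}$. With probability at least $1-d^{-10}$ over $\Phi$,
\[
\inf_{\hat\theta}\ \mE\big[\mce(\hat\theta)\mid\Phi\big]\asymp\sqrt{\varepsilon S},
\]
where the infimum is over all measurable functions $\hat\theta$ of $(\Phi,D,P,b)$. This order is attained by \eqref{eq:ode} with $\theta(0)=0$, stopped at time $S/\varepsilon$.
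\end{theorem}

The estimator may know the dynamics and the features exactly. Its only restriction is that it sees the reward through $b$. This covers the infinite-data versions of TD, TDC, GTD2, least-squares TD and FVI, with any ridge penalty or stopping time. All of them lose a factor of order $\sqrt{S/\varepsilon}$ relative to $\theta^\circ$.

\subsection{TDC below the Threshold}

Let
\[
\ret=\frac1n\sum_{s\in\mcs}\sum_{j\geq1}\gamma^jP^j(s,s)
\]
be the average discounted number of returns of the target chain to its starting state. For fixed $\gamma$ it tends to zero along any sequence of chains whose average $j$-step return probability tends to zero for each $j\ge1$.

\begin{theorem}\label{thm3}
Suppose Assumptions \ref{ass1}--\ref{ass3} hold and $\Lambda\leq1-1/K$. With probability at least $1-d^{-10}$, the following statements hold.
\begin{enumerate}
\item[(a)] $\lambda_{\min}(A^\top C^{-1}A)\gtrsim1$. For every reward and every $\theta$, we have $\mce(\theta)\lesssim J(\theta)+\min_{\theta'}\mce(\theta')$.
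\item[(b)] Under \eqref{eq:model},
\[
\nrm{\theta^*-\theta^\circ}^2=\big(1+O(d^{-1/20})\big)\frac{\nrm{N\Delta}^2}{1-\Lambda}.
\]
\item[(c)] If $\ret\leq K^{-a}$, then $\nrm{\Gamma^j}\lesssim(1-K^{-a})^j$ for all $j\ge0$. Hence FVI converges geometrically to $\theta^*$.
\end{enumerate}
\end{theorem}

Part (a) says that the MSPBE is a valid surrogate for the value error in this phase. Part (b) describes how the error grows as $\Lambda$ approaches one.

\textbf{Gradient Correction vs Target Network:} Consider a chain with few returns and an index not too close to one. If $\Lambda<1$, FVI reaches the limit of TDC at a rate independent of $d$. If $\Lambda>1$, that limit amplifies the misspecification by at least order $d/\log d$. Thus the separation of \cite{perdomo}, in which FVI diverges and $A$ is well conditioned, has probability at most $d^{-10}$ in this model.

\subsection{TDC with a Wider Fast Time-Scale}\label{sec:wide}

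Theorem~\ref{thm2} locates the difficulty in the $d$ moments $b$. TDC can collect more moments without changing the class of value functions, because its fast variable need not have the dimension of its slow variable. Let $\Phi'\in\mR^{n\times k}$ have independent $\mathcal N(0,1/d)$ entries, independent of $\Phi$. Let $\xi(s)$ denote the rows of $\Xi=[\Phi,\Phi']$.

\begin{algorithm}[h]
\caption{Wide TDC}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\theta_0\in\mR^d$, $w_0\in\mR^{d+k}$, stepsizes $\alpha_t,\beta_t$
\FOR{$t=0,1,2,\dots$}
\STATE Observe the next transition, and form $\rho_t$, $\delta_t$ and $\xi_t=\xi(s_t)$
\STATE $\theta_{t+1}=\theta_t+\alpha_t\rho_t(\delta_t\phi_t-\gamma\phi_{t+1}\xi_t^\top w_t)$
\STATE $w_{t+1}=w_t+\beta_t(\rho_t\delta_t-\xi_t^\top w_t)\xi_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Put $A_+=\Xi^\top M\Phi$, $C_+=\Xi^\top D\Xi$ and $b_+=\Xi^\top Mv^\pi$. The fast equilibrium is $w=C_+^{-1}(b_+-A_+\theta)$. The first $d$ rows of the equation defining it give $b-A\theta=\Phi^\top D\Xi w$. The slow drift is therefore $A_+^\top w=-\frac12\nabla J_+(\theta)$, where
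\[
J_+(\theta)=(A_+\theta-b_+)^\top C_+^{-1}(A_+\theta-b_+).
\]

\begin{theorem}\label{thm4}
Suppose Assumptions \ref{ass1}--\ref{ass3} hold, $k\geq d/K$ and $d+k\leq(1-1/K)n$. For any value of $\Lambda$, with probability at least $1-d^{-10}$,
\[
C_+\asymp I\qquad\text{and}\qquad A_+^\top C_+^{-1}A_+\asymp I .
\]
On this event, for every reward and every $\theta$, we have $\mce(\theta)\lesssim J_+(\theta)+\min_{\theta'}\mce(\theta')$. The minimizer $\theta^+$ of $J_+$ satisfies $\mce(\theta^+)\lesssim\min_{\theta'}\mce(\theta')$.
\end{theorem}

Algorithm~\ref{alg} is a linear two time-scale scheme whose cost per step is proportional to $d+k$. By Theorem~\ref{thm4}, both of its limiting dynamics are stable at rates that depend only on $K$. For example, $k=\lceil d/\log d\rceil$ extra weights suffice for a polylogarithmic approximation factor on a problem whose other parameters are fixed.

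\section{A Worked Example}\label{sec:example}

Let $\ell_s=n\mu(s)/(n\mu(s)+\omega)$ and $L=\diag(\ell_s)$. Since $\omega+M=(\omega+D)(I-\gamma LP)$,
\begin{equation}\label{eq:LE}
N=L-E,\qquad E=\sum_{j\geq1}(\gamma LP)^j(I-L),\qquad 0\leq\tr E\leq n\,\ret .
\end{equation}
This expansion gives a simple sufficient condition for the regular phase.

\begin{proposition}\label{prop}
$\Lambda\leq(1+\gamma^2)\,d\,\mu_{\max}\,(1+n\,\ret/d)^2$, where $\mu_{\max}=\max_s\mu(s)$.
\end{proposition}
\begin{proof}
The nonnegative matrix $(I-\gamma LP)^{-1}(I-L)$ has row sums at most one, because $(I-L)\mathbf 1\leq(I-\gamma LP)\mathbf 1$. So row $s$ of $E$ sums to at most $\gamma\ell_s$, and $\nrm N_F^2\leq(1+\gamma^2)\sum_s\ell_s^2$. The ratio $\ell_s/\mu(s)$ decreases with $\mu(s)$, so $\max_s\ell_s\leq\mu_{\max}\sum_s\ell_s$. Finally, $\sum_s\ell_s=d+\tr E$.
\end{proof}

Now take states $(x,i)\in\{1,\dots,m\}\times\{1,2\}$, where $i$ records the last action. Action $i'$ leads from $(x,i)$ to $(\varsigma_i(x),i')$. Here $\varsigma_1$ is any permutation and $\varsigma_2$ is a cycle of length $m$. The target policy always takes action $2$, and the behavior policy takes it with probability $1/\rho_{\max}$.

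In this MDP, $\mu(x,i)=\pi_b(i)/m$, $\nrm{(I-\gamma P)^{-1}}\leq\sqrt2/(1-\gamma)$ and $\ret\leq\gamma^m/(1-\gamma^m)$. The $j$-th term of $E$ has one nonzero entry in row $(x,i)$, equal to $\gamma\ell_i(\gamma\ell_2)^{j-1}(1-\ell_2)$. As $m\to\infty$ with $d/m\in(0,2)$ fixed, we obtain
\[
\Lambda\to\frac{\ell_1^2+\ell_2^2}{\ell_1+\ell_2}\Big(1+\frac{\gamma^2(1-\ell_2)^2}{1-\gamma^2\ell_2^2}\Big),
\qquad \ell_1+\ell_2=\frac dm,\qquad \frac{\ell_1}{1-\ell_1}=(\rho_{\max}-1)\frac{\ell_2}{1-\ell_2}.
\]
For $\gamma=0.95$ and $d=n/2$, this formula gives the following values.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
$\rho_{\max}$ & 2 & 5 & 10 & 17 & 26 & 101\\
\midrule
$\Lambda$ & 0.646 & 0.803 & 0.961 & 1.087 & 1.187 & 1.462\\
\bottomrule
\end{tabular}
\end{center}
Thus Theorem~\ref{thm3} applies at $\rho_{\max}=10$, and Theorems \ref{thm1} and \ref{thm2} apply at $\rho_{\max}=17$. If $d<m$ and $\rho_{\max}\to\infty$, then $\Lambda\to(1+\gamma^2)d/m$ and $d\mu_{\max}\to d/m$. Hence the constant in Proposition~\ref{prop} cannot be improved.

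\section{Conclusion}

With Gaussian features, the accuracy of TDC has a sharp threshold. Below it, and for chains with few returns, a target network suffices. Above it, the MSPBE is a misleading objective, and no use of the same moments achieves a bounded approximation factor. A slightly wider fast time-scale removes the threshold.

The results assume that the features are independent across states and that $d$ is comparable to $n$. We have not treated the critical window, or proved bounds in the opposite direction for $\lambda$ and $\mce(\theta^*)$ when $\Lambda>1$. The learning curve in Theorem~\ref{thm1}(c) concerns the limiting dynamics rather than the stochastic iterates. Whether learned features show the same transition is open.

\newpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

\section{Technical Proofs for TDC above the Threshold}

Put $\eta_0=\log d/d$. We call an event \emph{likely} if it fails with probability at most a universal multiple of $d^{-20}$. Each theorem uses at most $d^3$ likely events. The symbols $c,c_1,\dots$ denote positive quantities that are $\gtrsim1$.

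\subsection{Proof Sketch of Theorem \ref{thm1}}

\textbf{Step 1.} \emph{Formulate a ridge problem.} We study the optimal value $R_f(\eta)$ of a ridge regression with design $A$ and penalty $\eta^2$, together with a regularized log-determinant $F(\eta)$.

\textbf{Step 2.} \emph{Compare with a variational problem.} A first moment computation bounds $F\pm R_f$ from below, and planting bounds $F$ from above. The bounds involve the same problem in two real variables, with error $O(\eta_0)$.

\textbf{Step 3.} \emph{Show that $R_f(\eta)$ has order $\eta$.} When $\Lambda>1$, the optimizers of this problem stay away from the boundary of its domain. This gives order $\eta$, whereas a well-conditioned matrix would give order $\eta^2$.

\textbf{Step 4.} \emph{Derive the three conclusions.} The estimate of Step 3 determines how the data are distributed over the small singular directions of $A$.

\subsection{Proof of Theorem \ref{thm1}}

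\textbf{Step 1.} \emph{Formulate a ridge problem.}
For $\zeta\in\mathbb C$ put $M_\zeta=D(I-\zeta\gamma P)$. If $\mathrm{Re}\,z\geq0$, then $z+M_\zeta=(z+D)(I-\zeta\gamma L_zP)$, where $L_z=D(z+D)^{-1}$ has entries of modulus at most one. For $|\zeta|\leq1$, both $\gamma P$ and the Neumann series of $(I-\zeta\gamma L_zP)^{-1}$ are dominated entrywise by $(I-\gamma P)^{-1}$. Hence
\begin{equation}\label{eq:res}
\nrm{M_\zeta}\lesssim1,\qquad\nrm{(z+M_\zeta)^{-1}}\lesssim\frac1{1+|z|}\qquad(\mathrm{Re}\,z\geq0,\ |\zeta|\leq1).
\end{equation}
In particular $\nrm{(I+gM)^{-1}}\lesssim1$ for $g\geq0$. It also follows that, for some $c$, every matrix within distance $c$ of $M$ has all its eigenvalues in $\{\mathrm{Re}\,z\geq c\}$.

The singular values of an $n\times d$ standard Gaussian matrix lie in $[\sqrt n-\sqrt d-t,\sqrt n+\sqrt d+t]$ with probability at least $1-2e^{-t^2/2}$ \cite{davidson}. So the event $\Omega=\{\Phi^\top\Phi\asymp I\}$ is likely. On it, $C\asymp I$, $\Phi^\top MM^\top\Phi\asymp I$ and $\nrm A\lesssim1$.

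For $\eta>0$ and a fixed $f\in\mR^n$, define
\begin{align*}
F(\eta)&=\frac1d\log\det(A^\top A+\eta^2),\\
R_f(\eta)&=\min_x\big\{\nrm{Ax-\Phi^\top f}^2+\eta^2\nrm x^2\big\}=\eta^2f^\top\Phi(AA^\top+\eta^2)^{-1}\Phi^\top f .
\end{align*}

\textbf{Step 2.} \emph{Compare with a variational problem.}
For $q>0$ and $g^2\leq q$, put $u=\sqrt{q-g^2}$ and
\[
Q=I+g(M+M^\top)+qM^\top M,\qquad \tilde Q=I+g(M+M^\top)+qMM^\top .
\]
Expanding shows that
\begin{equation}\label{eq:Q}
Q=(I+gM)^\top(I+gM)+u^2M^\top M=q^{-1}\big[(g+qM)^\top(g+qM)+u^2\big].
\end{equation}
The same identities hold for $\tilde Q$ with $M^\top$ in place of $M$, so $\det Q=\det\tilde Q$. Define
\begin{gather*}
\psi(g,q)=\frac1d\log\det Q,\qquad\Psi(g,q)=\psi(g,q)-\log q-2,\qquad B=f^\top\tilde Q^{-1}f,\\
\bar\Psi(q)=\max_g\Psi(g,q),\qquad U(\eta)=\inf_{q>0}\max_g\{\Psi(g,q)+2\eta u\}.
\end{gather*}
Lemma~\ref{lem:var} provides an interval $\mathcal I=[q_-,q_+]$ with $q_\pm\asymp1$, and a number $\eta_1\gtrsim1$. Let $1/d\leq\eta\leq\eta_1$ and $\nrm f\leq1$. Choose any deterministic function $g=g(q)$ for which $u>0$ and $B\leq1$. By Lemmas \ref{lem:lower} and \ref{lem:upper}, it is likely that
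\begin{align}
F(\eta)\pm R_f(\eta)&\geq\inf_{q>0}\big\{\Psi(g,q)+2\eta u\sqrt{1\pm B}\big\}-O(\eta_0),\label{eq:lower}\\
F(\eta)&\leq U(\eta)+O(\eta_0).\label{eq:upper}
\end{align}
Steps 1 and 2 hold for every value of $\Lambda$.

\textbf{Step 3.} \emph{Show that $R_f(\eta)$ has order $\eta$.}
Let $\tau\gtrsim1$ be given by Lemma~\ref{lem:interior}, and suppose also that $2\sqrt{q_+}\,\eta\leq\tau/4$. We choose $g(q)$ as follows.

If $\bar\Psi(q)\leq U(0)+\tau$, then $q\in\mathcal I$, and we let $g$ maximize $\Psi+2\eta u$. This gives $\Psi+2\eta u\geq U(\eta)$ and $\Psi\geq\bar\Psi(q)-\tau$. By Lemma~\ref{lem:interior}, $u\asymp1$. Then \eqref{eq:Q} gives $\tilde Q\asymp I$, so $B\asymp\nrm f^2$.

Otherwise, we take a maximizer of $\Psi(\cdot,q)$ and multiply it by $1-\tau/(4K)$. By Lemma~\ref{lem:var}(a) and (b), we have $u>0$, $B\lesssim\nrm f^2$ and $\Psi\geq U(0)+\tau/2\geq U(\eta)+\tau/4$.

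Scale $f$ so that $\nrm f\asymp1$, $\nrm f\le1$ and $B\leq1$ in both cases. Subtract \eqref{eq:upper} from \eqref{eq:lower}, using $\sqrt{1+B}\geq1+B/3$ and $\sqrt{1-B}\geq0$. We obtain
\[
c\eta-O(\eta_0)\leq R_f(\eta)\leq2\sqrt{q_+}\,\eta+O(\eta_0).
\]
Apply this to the dyadic values of $\eta$ in the allowed range for which $c\eta/2$ exceeds the error term. Since $R_f(\eta)$ increases and $R_f(\eta)/\eta^2$ decreases with $\eta$, the estimate extends to all $\eta$ within a factor $O(1)$ of these values. By homogeneity in $f$,
\begin{equation}\label{eq:key}
R_f(\eta)\asymp\eta\nrm f^2\quad(\eta_0\leq\eta\leq1),\qquad R_f(\eta)\lesssim\eta\nrm f^2\quad(\eta\geq\eta_0).
\end{equation}
For $\eta\geq1$ we used $R_f(\eta)\leq\nrm{\Phi^\top f}^2$.

\textbf{Step 4.} \emph{Derive the three conclusions.}
Take $f=M\Delta$, so that $\nrm f^2\asymp\varepsilon$. With $x=\theta-\theta^\circ$ we have $A\theta-b=Ax-\Phi^\top f$. On $\Omega$,
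\begin{equation}\label{eq:Ex}
\mce(\theta)+\varepsilon\asymp\nrm x^2+\varepsilon .
\end{equation}
Let $\sigma_j$ and $y_j$ be the singular values and left singular vectors of $C^{-1/2}A$. Let $\nu$ be the measure with mass $\langle y_j,C^{-1/2}\Phi^\top f\rangle^2$ at $\sigma_j$. Then
\begin{equation}\label{eq:nu}
\tilde R(\eta):=\min_\theta\{J(\theta)+\eta^2\nrm x^2\}=\int\frac{\eta^2}{\sigma^2+\eta^2}\,d\nu(\sigma)\asymp R_f(\eta).
\end{equation}
By \eqref{eq:key}, $\tilde R(\eta)\geq c_1\varepsilon\eta$ on $[\eta_0,1]$, and $\nu[0,\eta]\leq2\tilde R(\eta)\leq\varepsilon\eta/c_2$ for $\eta\geq\eta_0$.

(a) If $J(\theta)>c_1\varepsilon/2$, there is nothing to prove. Otherwise take $\eta=\max\{\eta_0,2J(\theta)/(c_1\varepsilon)\}$. Then $J(\theta)+\eta^2\nrm x^2\geq c_1\varepsilon\eta$ gives $\nrm x^2\geq c_1\varepsilon/(2\eta)$. With \eqref{eq:Ex}, this is \eqref{eq:tradeoff}.

(b) For $\kappa\geq1$ and $\eta\ge\eta_0$, integration by parts gives
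\[
\int_{\sigma>\kappa\eta}\frac{\eta^2}{\sigma^2}\,d\nu\leq\eta^2\int_{\kappa\eta}^\infty\frac{2\nu[0,\sigma]}{\sigma^3}\,d\sigma\leq\frac{2\varepsilon\eta}{c_2\kappa}.
\]
With $\kappa=1+4/(c_1c_2)$, \eqref{eq:nu} yields $\nu[0,\kappa\eta]\geq c_1\varepsilon\eta/2$ for $\eta\in[\eta_0,1]$. Hence
\begin{equation}\label{eq:mass}
\nu[0,\eta]\asymp\varepsilon\eta\qquad(\kappa\eta_0\leq\eta\leq1).
\end{equation}
In particular $\min_j\sigma_j\leq\kappa\eta_0$, which proves (b).

(c) Put $\eta=t^{-1/2}$. Solving \eqref{eq:ode} gives
\begin{equation}\label{eq:flow}
J(\theta(t))=\int e^{-2t\sigma^2}d\nu\leq\tilde R(\eta),\qquad
\nrm{x(t)}^2=\int\frac{(1-e^{-t\sigma^2})^2}{\sigma^2}\,d\nu\leq2t\,\tilde R(\eta).
\end{equation}
These are the two upper bounds. The lower bound on $J$ follows from $J(\theta(t))\geq e^{-2}\nu[0,\eta]$ and \eqref{eq:mass}. The lower bound on $\mce+\varepsilon$ follows from (a) and the upper bound on $J$. \qed

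\subsection{Technical Lemmas for the Random Determinant}

Fix $x\in\mR^d$ with $\nrm x^2=p>0$. The vector $y=\Phi x$ has law $\mathcal N(0,\frac pdI)$ and is independent of the restriction of $\Phi$ to $x^\perp$. Let $h$ be a function of $y$. Given $y$, the vector $\Phi^\top h$ has component $\langle y,h\rangle/\sqrt p$ along $x$, and $d-1$ independent $\mathcal N(0,\nrm h^2/d)$ components orthogonal to $x$. Therefore
\begin{equation}\label{eq:cond}
\mE\big[e^{-\frac d2\nrm{\Phi^\top h}^2}\mid y\big]=(1+\nrm h^2)^{-\frac{d-1}2}\exp\Big(-\frac d{2p}\langle y,h\rangle^2\Big).
\end{equation}

\begin{lemma}\label{lem:lower}
Let $1/d\leq\eta\leq1$ and $\nrm f\leq1$. Let $g=g(q)$ be deterministic, with $u>0$ and $B\leq1$ for all $q$. Then \eqref{eq:lower} is likely, for either sign.
\end{lemma}
\begin{proof}
Write $y=\Phi x$. Gaussian integration gives
\[
e^{-\frac d2(F\pm R_f)}=\Big(\frac d{2\pi}\Big)^{d/2}\int\exp\Big(-\frac d2\big[\nrm{\Phi^\top h}^2+\eta^2\nrm x^2-2\langle v,y\rangle\big]\Big)dx,
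\]
where $(h,v)=(My-f,0)$ for the plus sign and $(h,v)=(M^\top y,\eta f)$ for the minus sign.

On $\Omega$, the integrand is proportional to a Gaussian density whose covariance lies between $d^{-2}I$ and $dI$ and whose mean has norm at most $d^2$. So at least half of the integral comes from the set where $d^{-5}\leq\nrm x^2\leq d^5$ and $1+\nrm h^2\leq d^7$. Let $Z$ be the right side with the integral restricted to this set. By Markov's inequality, it suffices to bound $\mE Z$ by a universal power of $d$ times $\exp(-\frac d2\inf_q\{\cdots\})$.

Let $\varrho$ range over the numbers $e^{j/d}$ with integer $0\leq j\leq7d\log d$. On the restricted set, one of them satisfies $\varrho\leq1+\nrm h^2\leq e^{1/d}\varrho$. Hence
\[
(1+\nrm h^2)^{-\frac{d-1}2}\leq d^4\sum_\varrho\Big(\frac e\varrho\Big)^{d/2}\exp\Big(-\frac{d(1+\nrm h^2)}{2\varrho}\Big).
\]
Insert this in \eqref{eq:cond}. In each term put $q=p/\varrho$ and $g=g(q)$, and use $\langle y,h\rangle^2\geq2g\langle y,h\rangle-g^2$. By Stirling's formula, the radial part of $(d/2\pi)^{d/2}dx$ is at most $\sqrt d\,(ep)^{d/2}dp/p$. Thus $\mE Z$ is at most $d^7$ times the supremum over $p,q>0$ of
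\[
(e^2q)^{d/2}\,e^{-\frac d2(u^2/p+\eta^2p)}\ \mE\exp\Big(-\frac d{2p}\big[2g\langle y,h\rangle+q\nrm h^2-2p\langle v,y\rangle\big]\Big).
\]
The last expectation equals $(\det Q)^{-1/2}e^{-dm_\pm/2}$, where
\[
m_\pm=\min_y\Big\{\frac{\nrm{y+gh}^2+u^2\nrm h^2}p-2\langle v,y\rangle\Big\}.
\]
For the minus sign, the expression in braces is $y^\top\tilde Qy/p-2\eta\langle f,y\rangle$, so $m_-=-\eta^2pB$. For the plus sign, the pair $(y',h)=(y+gh,h)$ ranges over all solutions of $My'-(I+gM)h=f$. The least value of $\nrm{y'}^2+u^2\nrm h^2$ under this constraint is
\[
f^\top\big[MM^\top+u^{-2}(I+gM)(I+gM)^\top\big]^{-1}f=u^2B,
\]
so $m_+=u^2B/p$. In both cases $u^2/p+\eta^2p+m_\pm\geq2\eta u\sqrt{1\pm B}$.
\end{proof}

\begin{lemma}\label{lem:ball}
Let $X=z^\top Hz-\tr H$, where $z$ is standard Gaussian and $H$ is symmetric. For $t>0$, $\mP(|X|\leq t)$ is at least a universal positive multiple of $\min\{1,t^4/\nrm H_F^4\}$.
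\end{lemma}
\begin{proof}
Assume $H\neq0$. Since $\mE X=0$ and $\mE X^4\leq15(\mE X^2)^2$, H\"older's inequality shows that $X$ takes each sign with probability at least $1/60$. Suppose $p_0=\mP(|X|\leq t)\leq1/120$. Then $X$, clipped to $[-t,t]$, has variance at least $t^2/60$. By the Gaussian Poincar\'e inequality, this variance is at most $\mE[4\nrm{Hz}^2;|X|\leq t]\leq4\sqrt{3p_0}\,\nrm H_F^2$.
\end{proof}

\begin{lemma}\label{lem:upper}
For $1/d\leq\eta\leq\eta_1$, the bound \eqref{eq:upper} is likely.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:var}, $U(\eta)$ is attained at some $(g,q)$ with $q\in\mathcal I$ and $u>0$. Put $p=u/\eta\lesssim d$. Stationarity in $g$ reads
\begin{equation}\label{eq:stat}
\frac pd\tr(Q^{-1}M)=g .
\end{equation}
Thus all terms of $\tr Q^{-1}+2g\tr(Q^{-1}M)+q\tr(Q^{-1}M^\top M)=n$ are nonnegative, and $\tr Q^{-1}\leq n$.

\emph{The planted measure.} Let $x=\sqrt p\,\mathsf e_1$, where $\mathsf e_j$ denotes a coordinate vector. Put $y=\Phi x$, $h=My$ and $W=\exp(-\frac d2[\nrm{Ax}^2+\eta^2p])$. In \eqref{eq:cond}, use
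\[
(1+\nrm h^2)^{-\frac{d-1}2}\geq\Big(\frac{eq}p\Big)^{d/2}e^{-\frac{dq}{2p}(1+\nrm h^2)},\qquad
\langle y,h\rangle^2=2g\langle y,h\rangle-g^2+(\langle y,h\rangle-g)^2 .
\]
The first relation follows from $\log t\leq t-1$. We obtain
\[
(ep)^{d/2}\,\mE W\geq e^{-\frac d2U(\eta)}\ \mE\exp\Big(-\frac d{2p}(\bar y^\top M\bar y-g)^2\Big),\qquad\bar y\sim\mathcal N\Big(0,\frac pdQ^{-1}\Big).
\]
By \eqref{eq:stat}, $\bar y^\top M\bar y-g$ is a centered Gaussian quadratic form. Its matrix has Frobenius norm at most $\frac pd\nrm M\tr Q^{-1}\lesssim p$. Lemma~\ref{lem:ball} with $t=\sqrt{p/d}$ shows that the last expectation is at least $d^{-5}$.

For $H=A^\top A+\eta^2$, the average of $(v^\top Hv)^{-d/2}$ over unit vectors $v$ equals $(\det H)^{-1/2}$. The law of $H$ is invariant under orthogonal conjugation. Therefore
\[
1=\mE\big[e^{dF/2}H_{11}^{-d/2}\big]\geq(ep)^{d/2}\,\mE\big[e^{dF/2}W\big].
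\]
Let $\mP'$ be the law with density $W/\mE W$. We have shown that $\mE'e^{dF/2}\leq d^5e^{dU(\eta)/2}$. So $F\leq U(\eta)+50\eta_0$ with $\mP'$-probability at least $1-d^{-20}$.

\emph{Removing the planting.} Write $\Phi=[y/\sqrt p,\Phi_2]$ and $\hat h=h/\nrm h$. The density $W$ depends only on $y$ and $\Phi_2^\top\hat h$. So the conditional law of $(I-\hat h\hat h^\top)\Phi_2$ given $y$ is the same under $\mP'$ and $\mP$. Draw $\Phi$ from $\mP'$, and let $z_1,z_2$ have fresh $\mathcal N(0,1/d)$ entries. Then
\[
\tilde\Phi=\big[z_1,\ (I-\hat h\hat h^\top)\Phi_2+\hat hz_2^\top\big]
\]
has the original Gaussian law, and $\tilde\Phi-\Phi$ has rank at most two. Hence $\tilde A=\tilde\Phi^\top M\tilde\Phi$ differs from $A$ by a matrix of rank at most four. By interlacing of singular values,
\[
\log\det(\tilde A^\top\tilde A+\eta^2)\leq\log\det(A^\top A+\eta^2)+4\log(1+\nrm{\tilde A}^2/\eta^2).
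\]
It is likely that $\nrm{\tilde A}\lesssim1$, and then the last term is $O(\log d)$.
\end{proof}

\subsection{Technical Lemmas for the Variational Problem}

\begin{lemma}\label{lem:var}
Put $\Psi_+(q)=\Psi(\sqrt q,q)$.
\begin{enumerate}
\item[(a)] The function $\psi$ is jointly concave. For $0<t\leq1/2$, replacing $g$ by $(1-t)g$ lowers $\psi$ by at most $2Kt$ and ensures $\tilde Q\succeq tI$. For $\eta>0$, every maximizer in $g$ of $\Psi+2\eta u$ has $u>0$.
\item[(b)] There are $\mathcal I=[q_-,q_+]$ with $q_\pm\asymp1$, and $1\geq\eta_1\gtrsim1$, such that for $0\leq\eta\leq\eta_1$ and $q\notin\mathcal I$ we have $\Psi(g,q)\geq U(\eta)+1/(2K)$. Consequently $U(\eta)$ is attained in $\mathcal I$, and $U(\eta')\leq U(\eta)+2\sqrt{q_+}(\eta'-\eta)$ for $\eta'\geq\eta$.
\item[(c)] The number $\omega$ exists and is unique. The function $\Psi_+$ is convex in $\log q$ and is minimized at $q_0=\omega^{-2}\in\mathcal I$. Moreover, $\Psi_+(q)-\Psi_+(q_0)\gtrsim\min\{1,(q-q_0)^2\}$.
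\item[(d)] For $g\geq0$ and $q\leq2q_+$, we have $Q,\tilde Q\asymp I$, and the first and second derivatives of $\psi$ are $O(1)$. Also $\partial_g\psi(\sqrt{q_0},q_0)=2\omega(1-\Lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The matrix $Q$ is affine in $(g,q)$, and $\log\det$ is concave. We have $Q((1-t)g,q)\succeq(1-t)Q(g,q)+tI$, and likewise for $\tilde Q$. This gives the second claim, since $n/d\leq K$. Starting from $u=0$, this change raises $u$ to at least $\sqrt{qt}$, which gives the third.

(b) There is $1\leq q_1\lesssim1$ such that, uniformly in $g$,
\[
|\psi|\leq\frac1{10K}\quad(q\leq1/q_1),\qquad
\Big|\psi-\frac nd\log q-\frac1d\log\det M^\top M\Big|\leq\frac1{10K}\quad(q\geq q_1).
\]
Indeed, $\nrm{Q-I}\lesssim\sqrt q$ for $q\leq1$, and $\nrm{q^{-1}M^{-\top}QM^{-1}-I}\lesssim q^{-1/2}$ for $q\geq1$. Take $\mathcal I=[1/(eq_1),eq_1]$, and recall that $n/d-1\geq1/K$. Every value of $\Psi$ with $q>eq_1$ exceeds every value with $q=q_1$ by at least $0.8/K$. The same holds for $q<1/(eq_1)$ and $q=1/q_1$. Choose $\eta_1$ with $2\eta_1\sqrt{q_1}=0.3/K$.

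(c) Let $\lambda_j$ be the eigenvalues of $M$, and put $g=\sqrt q=e^t$. Then $\Psi_+=\frac2d\log\det(I+gM)-2t-2$, and
\[
\frac{d\Psi_+}{dt}=\frac2d\tr[gM(I+gM)^{-1}]-2,\qquad
\frac{d^2\Psi_+}{dt^2}=\frac2d\sum_j\mathrm{Re}\,\frac1{2+g\lambda_j+(g\lambda_j)^{-1}} .
\]
By \eqref{eq:res}, $\mathrm{Re}\,\lambda_j>0$ and $|\lambda_j|\asymp1$. So the second derivative is positive, and it is $\gtrsim1$ for $q\in[q_-/2,2q_+]$. The comparison in (b) places the minimizer in $\mathcal I$. The first derivative vanishes exactly when $1/g$ solves the equation defining $\omega$.

(d) The bounds follow from \eqref{eq:res} and \eqref{eq:Q}. At $(\sqrt{q_0},q_0)$ we have $Q^{-1}=(I-N)(I-N)^\top$. So $\partial_g\psi=\frac2d\tr(Q^{-1}M)=2\omega(1-\Lambda)$ by \eqref{eq:ward}.
\end{proof}

\begin{lemma}\label{lem:interior}
Suppose $\Lambda\geq1+1/K$. There is $\tau\gtrsim1$ such that $\bar\Psi(q)\leq U(0)+\tau$ implies $q\in\mathcal I$, and if in addition $\Psi(g,q)\geq\bar\Psi(q)-\tau$, then $u>\tau$.
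\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:gap}
U(0)-\Psi_+(q_0)\gtrsim1 .
\end{equation}
By Lemma~\ref{lem:var}(d), $\partial_g\psi\leq-c$ within distance $c$ of $(\sqrt{q_0},q_0)$. So for $|q-q_0|\leq c_1$, decreasing $g$ from $\sqrt q$ shows that $\bar\Psi(q)\geq\Psi_+(q)+c_2$. For the other values of $q$, use $\bar\Psi\geq\Psi_+$ and Lemma~\ref{lem:var}(c). This proves \eqref{eq:gap}.

If $\tau<1/(2K)$, then $q\in\mathcal I$ by Lemma~\ref{lem:var}(b). Suppose that $u\leq\tau$, so that $|g|=\sqrt q-O(\tau)$. We obtain a contradiction when $\tau$ is a sufficiently large negative power of $K$. The implied constants below do not depend on $\tau$.

\emph{Case $g\geq0$.} By Lemma~\ref{lem:var}(d), $\bar\Psi(q)\leq\Psi_+(q)+O(\tau)$. Then \eqref{eq:gap} gives $\Psi_+(q)-\Psi_+(q_0)\gtrsim1$, and convexity in $\log q$ gives $|\Psi_+'(q)|\gtrsim1$. Let $t=\pm\sqrt\tau$, with the sign opposite to that of $\Psi_+'(q)$.

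The function $\bar\Psi(q)+\log q$ is concave, being a partial maximum of a jointly concave function over a convex set. Using this, and then $\bar\Psi\geq\Psi_+$, we get
\begin{align*}
\bar\Psi(q+t)&\leq2\bar\Psi(q)-\bar\Psi(q-t)+O(t^2)\leq2\Psi_+(q)-\Psi_+(q-t)+O(\tau)\\
&\leq\Psi_+(q)-c\sqrt\tau+O(\tau)\leq U(0)-c\sqrt\tau+O(\tau).
\end{align*}
This contradicts $U(0)=\min\bar\Psi$.

\emph{Case $g<0$.} In the singular value decomposition of $g+qM$, replace each singular value $\sigma$ by $\sqrt{\sigma^2+u^2}$. The result can be written as $g+qM'$ with $\nrm{M'-M}\leq u/q\lesssim\tau$. By \eqref{eq:Q}, $\det(qQ)=\det(g+qM')^2$.

By the remark after \eqref{eq:res}, every eigenvalue $z$ of $M'$ has $\mathrm{Re}\,z\gtrsim1$ and $|z|\lesssim1$. Since $g<0$ and $|g|\asymp1$, it satisfies $|g+qz|\leq(1-c)\big||g|+qz\big|$. Also $\nrm{(\sqrt q+qM)^{-1}}\lesssim1$. Hence
\[
\det(qQ)\leq(1-c)^{2n}\det(|g|+qM')^2\leq(1-c)^{2n}e^{O(\tau)n}\det(\sqrt q+qM)^2 .
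\]
Thus $\Psi(g,q)\leq\Psi_+(q)-2c+O(\tau)$. This contradicts $\Psi(g,q)\geq\bar\Psi(q)-\tau$.
\end{proof}

\section{Proof of Theorem \ref{thm2}}

Put $\eta=\sqrt{\varepsilon/S}\in[\eta_0,1]$. Apply \eqref{eq:key} to the $n$ coordinate vectors $f$ and add the results. Since $\Phi^\top\Phi\asymp I$,
\begin{equation}\label{eq:trace}
\eta^2\tr(A^\top A+\eta^2)^{-1}\asymp d\eta .
\end{equation}
Condition on such a $\Phi$. Then $b=A\theta^\circ+\Phi^\top M\Delta$ is a linear Gaussian observation of $\theta^\circ$, with noise covariance $\Sigma=\frac\varepsilon n\Phi^\top MM^\top\Phi\asymp\frac\varepsilon dI$. The posterior mean is optimal for squared loss, so
\[
\inf_{\hat\theta}\mE\nrm{\hat\theta-\theta^\circ}^2=\tr\Big(\frac dSI+A^\top\Sigma^{-1}A\Big)^{-1}\asymp\frac Sd\,\eta^2\tr(A^\top A+\eta^2)^{-1}\asymp\sqrt{\varepsilon S}.
\]
We have $\mce(\hat\theta)\geq\frac12\nrm{\Phi(\hat\theta-\theta^\circ)}_D^2-\nrm\Delta_D^2$. Since $\varepsilon\leq K^{-a/2}\sqrt{\varepsilon S}$, the lower bound follows.

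For the upper bound, take $t=\eta^{-2}$. The solution of \eqref{eq:ode} from zero satisfies
\[
\theta(t)-\theta^\circ=-e^{-tA^\top C^{-1}A}\theta^\circ+x(t),
\]
with $x(t)$ as in \eqref{eq:flow}. The first term has mean square $\frac Sd\sum_je^{-2t\sigma_j^2}\lesssim S\eta$, by \eqref{eq:trace}. The inequalities in \eqref{eq:flow} hold for every $\Delta$, so the second term has mean square
\[
\mE\nrm{x(t)}^2\lesssim t\,\mE R_{M\Delta}(\eta)=\tr[(AA^\top+\eta^2)^{-1}\Sigma]\lesssim\varepsilon/\eta=S\eta .
\]
Hence $\mE\,\mce(\theta(t))\lesssim\sqrt{\varepsilon S}$. \qed

\section{Proof of Theorem \ref{thm3}}

We use the following consequence of \cite[Theorem 2.1]{bbvh}. Let $X=X_0+\sum_iz_iX_i$, with self-adjoint $m\times m$ coefficients and independent standard real Gaussians $z_i$. Let $X_{\rm free}=X_0\otimes1+\sum_iX_i\otimes\mathsf s_i$, where $(\mathsf s_i)$ is a free semicircular family. Put
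\[
\sigma^2=\Big\|\sum_{i\ge1}X_i^2\Big\|,\qquad v^2=\sup_{\nrm Y_F\leq1}\sum_{i\ge1}|\tr X_iY|^2 .
\]
With probability at least $1-e^{-t^2}$, every eigenvalue of $X$ is within a universal multiple of $\sqrt{v\sigma}(\log m)^{3/4}+vt$ of the spectrum of $X_{\rm free}$.

\begin{lemma}\label{lem:free}
Let $|\zeta|\leq1$, $N_\zeta=M_\zeta(\omega+M_\zeta)^{-1}$ and $z_\zeta=\omega(1-\tr N_\zeta/d)$. Suppose that $\Lambda_\zeta:=\nrm{N_\zeta}_F^2/d\leq1-1/(2K)$. Then it is likely that $\nrm{(z_\zeta+\Phi^\top M_\zeta\Phi)^{-1}}\lesssim1$.
\end{lemma}
\begin{proof}
Consider
\[
\mathcal L=\begin{pmatrix}(z_\zeta/\omega)I&\Phi^\top\\M_\zeta\Phi&-\omega I\end{pmatrix}=\mathcal L_0+\sum_{s,j}\sqrt d\,\Phi_{sj}\,\mathcal L_{sj},\qquad
\mathcal L_{sj}=\frac1{\sqrt d}\begin{pmatrix}0&\mathsf e_j\mathsf e_s^\top\\M_\zeta\mathsf e_s\mathsf e_j^\top&0\end{pmatrix}.
\]
The upper left block of $\mathcal L^{-1}$ is $\omega(z_\zeta+\Phi^\top M_\zeta\Phi)^{-1}$, so it suffices to bound $\nrm{\mathcal L^{-1}}$.

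Write $i=(s,j)$, $V=(\omega+M_\zeta)^{-1}$ and $G=\diag(I,-V)$. Direct multiplication gives
\[
\sum_i\mathcal L_iG\mathcal L_i=\diag\Big(-\frac{\tr N_\zeta}dI,\ M_\zeta\Big)=\mathcal L_0-G^{-1}.
\]
Realize the semicircular family on the full Fock space as $\mathsf s_i=\mathsf l_i+\mathsf l_i^*$, where $\mathsf l_i^*\mathsf l_{i'}=\delta_{ii'}$. Then
\[
\mathcal L_{\rm free}=(1+Y_2^*)(G^{-1}\otimes1)(1+Y_1),\qquad Y_1=\sum_iG\mathcal L_i\otimes\mathsf l_i,\qquad Y_2=\sum_i(\mathcal L_iG)^*\otimes\mathsf l_i .
\]
If $Y=\sum_iH_i\otimes\mathsf l_i$, then $\nrm{Y^k}^2=\nrm{\mathcal T^k(I)}$, where $\mathcal T(X)=\sum_iH_i^*XH_i$. For $Y_1$ and $Y_2$, these maps satisfy
\begin{align*}
\mathcal T_1\diag(x_1I,x_2I)&=\diag(\Lambda_\zeta x_2I,\ x_1I),\\
\mathcal T_2\diag(X_1,X_2)&=\diag\Big(\frac{\tr(VX_2V^*)}dI,\ \frac{\tr X_1}dM_\zeta M_\zeta^*\Big).
\end{align*}
Thus $\mathcal T_2(I)$ has the form $\diag(x_1I,x_2M_\zeta M_\zeta^*)$ with $x_1,x_2\lesssim1$. On such matrices $\mathcal T_2$ also acts by $(x_1,x_2)\mapsto(\Lambda_\zeta x_2,x_1)$. So both $\nrm{Y_1^k}^2$ and $\nrm{Y_2^k}^2$ are $\lesssim(1-1/(2K))^{k/2}$. The Neumann series give $\nrm{\mathcal L_{\rm free}^{-1}}\lesssim1$.

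Apply the quoted theorem with $t=d^{1/4}$ to $X=\big(\begin{smallmatrix}0&\mathcal L\\\mathcal L^*&0\end{smallmatrix}\big)$. Its free spectrum avoids an interval $(-c,c)$. From the form of $\mathcal L_{sj}$, we have $\sigma\lesssim1$ and $v\lesssim d^{-1/2}$. Since $d\geq K^a$, it is likely that $X$ has no eigenvalue in $(-c/2,c/2)$.
\end{proof}

\textbf{Part (a).} Lemma~\ref{lem:free} with $\zeta=1$ gives $\nrm{A^{-1}}\lesssim1$, since $z_1=0$. This event does not involve the reward. For any decomposition \eqref{eq:model} and $x=\theta-\theta^\circ$,
\[
\nrm x\lesssim\nrm{Ax}\leq\nrm{A\theta-b}+\nrm{\Phi^\top M\Delta}\lesssim\sqrt{J(\theta)}+\sqrt\varepsilon .
\]
Take $\theta^\circ$ to be the minimizer of $\mce$, and use \eqref{eq:Ex}.

\textbf{Part (b).} By homogeneity, scale $f=M\Delta$ so that $\nrm f^2=d^{-1/20}$. Put
\[
\eta=d^{-1/4},\qquad p_0=\frac1{\omega^2(1-\Lambda)},\qquad B_0=\nrm{(I-N)f}^2=\omega^2\nrm{N\Delta}^2\asymp d^{-1/20}.
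\]
At $q=q_0$ we have $u^2\leq2(\sqrt{q_0}-g)/\omega$. Concavity and Lemma~\ref{lem:var}(d) then give $\Psi(g,q_0)\leq\Psi_+(q_0)-u^2/p_0$. Hence
\begin{equation}\label{eq:subU}
U(\eta)\leq\Psi_+(q_0)+\eta^2p_0 .
\end{equation}

We now choose $g(q)>0$ in \eqref{eq:lower}. For any such choice, $B\lesssim\nrm f^2$ by \eqref{eq:res} and \eqref{eq:Q}, so $B\leq1$. If $|q-q_0|\leq d^{-1/10}$, take $g$ with $u=\eta p_0$. By Lemma~\ref{lem:var}(d),
\[
\Psi(g,q)=\Psi_+(q)-\eta^2p_0+O(\eta^2d^{-1/10}),\qquad 2\sqrt{1\pm B}=2\pm B_0+O(d^{-1/10}).
\]
For the other values of $q$, take $g$ so close to $\sqrt q$ that $\Psi(g,q)\geq\Psi_+(q_0)+cd^{-1/5}$. This is possible by Lemma~\ref{lem:var}(c). In both cases, the expression inside the infimum in \eqref{eq:lower} is at least
\[
\Psi_+(q_0)+\eta^2p_0(1\pm B_0)-O(\eta^2d^{-1/10}).
\]
Combining this with \eqref{eq:upper} and \eqref{eq:subU}, we get $R_f(\eta)/\eta^2=p_0B_0(1+O(d^{-1/20}))$. Since $\nrm{A^{-1}}\lesssim1$, we also have $R_f(\eta)/\eta^2=\nrm{A^{-1}\Phi^\top f}^2(1+O(\eta^2))$. Finally, $A^{-1}\Phi^\top f=\theta^*-\theta^\circ$.

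\textbf{Part (c).} As in \eqref{eq:LE}, $N_\zeta=L-E_\zeta$ with $E_\zeta=\sum_{j\geq1}(\zeta\gamma LP)^j(I-L)$. For $|\zeta|\leq1$, the matrix $E_\zeta$ is dominated entrywise by $E$. Therefore
\[
\nrm{N_\zeta}_F^2\leq\nrm L_F^2+\nrm E_F^2+2\tr E\leq\nrm N_F^2+4n\,\ret,\qquad|\tr N_\zeta-d|\leq2n\,\ret .
\]
If $\ret\leq K^{-a}$, then Lemma~\ref{lem:free} applies and $|z_\zeta|\lesssim K^{-a}$. The bound in that lemma does not depend on $a$. So for large $a$ we may drop $z_\zeta$, and it is likely that $\nrm{(\Phi^\top M_\zeta\Phi)^{-1}}\lesssim1$.

On $\Omega$, the map $\zeta\mapsto\Phi^\top M_\zeta\Phi=C(I-\zeta\Gamma)$ has Lipschitz constant $O(1)$. A net of $O(1)$ points in the unit disc therefore gives $\nrm{(I-\zeta\Gamma)^{-1}}\lesssim1$ for all $|\zeta|\leq1+c$. Cauchy's estimate yields $\nrm{\Gamma^j}\lesssim(1+c)^{-j}$. \qed

\section{Proof of Theorem \ref{thm4}}

The Gaussian singular value bounds make $\Xi^\top\Xi\asymp I$ likely. This gives $C_+\asymp I$ and $\nrm{A_+}\lesssim1$.

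Apply \eqref{eq:lower} at $\eta$, with $f=0$ and with $g(q)$ maximizing $\Psi+2\eta u$. Apply \eqref{eq:upper} at $2\eta$. For $1/d\leq\eta\leq\eta_1/2$, Lemma~\ref{lem:var}(b) shows that the following is likely:
\[
\#\{j:\sigma_j(A)\leq\eta\}\cdot\log\tfrac52\leq d\big(F(2\eta)-F(\eta)\big)\lesssim d\eta+\log d .
\]
Choose $\eta\asymp1$ so small that this count is at most $k/4$.

Condition on $\Phi$, and let $\mathcal V$ be the span of the corresponding right singular vectors. The subspace $M\Phi\mathcal V$ has dimension at most $k/4$ and is independent of $\Phi'$. It is therefore likely that $\nrm{\Phi'^\top y}\geq\frac14\sqrt{k/d}\,\nrm y$ for all $y$ in this subspace. Hence $A'=\Phi'^\top M\Phi$ satisfies $\nrm{A'x}\gtrsim\nrm x$ on $\mathcal V$.

Write any $x$ as $x_1+x_2$, with $x_1\in\mathcal V$ and $x_2\perp\mathcal V$. Then $\nrm{x_2}\leq\nrm{Ax}/\eta$, and
\[
\nrm{x_1}\lesssim\nrm{A'x_1}\lesssim\nrm{A'x}+\nrm{x_2}.
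\]
Since $\nrm{A_+x}^2=\nrm{Ax}^2+\nrm{A'x}^2$, we conclude that $\nrm x\lesssim\nrm{A_+x}$. This proves $A_+^\top C_+^{-1}A_+\asymp I$.

For any reward, let $\theta^\circ$ minimize $\mce$, and put $x=\theta-\theta^\circ$. Then $A_+\theta-b_+=A_+x-\Xi^\top M\Delta$. It follows that $\nrm x^2\lesssim J_+(\theta)+\varepsilon$, and that $J_+(\theta^+)\leq J_+(\theta^\circ)\lesssim\varepsilon$. The remaining claims follow from \eqref{eq:Ex}. \qed

\end{document}
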